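\documentclass[conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eop}{\hfill$\blacksquare$}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tM}{\tilde{\mathcal{M}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\TX}{\mathcal{T}^n_{\bar{X}}}
\newcommand{\TXY}{\mathcal{T}^n_{\bar{X}\bar{Y}}}
\newcommand{\PGW}{\mathrm{P}_{\mathtt{GW}}}
\newcommand{\PWAK}{\mathrm{P}_{\mathtt{WAK}}}
\newcommand{\RGW}{\mathcal{R}^*_{\mathtt{GW}}}
\newcommand{\RWAK}{\mathcal{R}^*_{\mathtt{WAK}}}

\begin{document}

\title{A Short Proof of the Reduction from Wyner-Ahlswede-K\"orner Codes to Gray-Wyner Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

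\begin{abstract}
Watanabe proved that, on a joint type class over finite alphabets, a code for the Wyner-Ahlswede-K\"orner (WAK) network can be turned into a code for the Gray-Wyner network with an overhead of $O(\log n)$ bits at blocklength $n$, provided that the helper has at most as many messages as possible observations. We prove this theorem with a single counting inequality. The proof also lowers the overhead to one bit and removes the condition on the helper. We then recover Watanabe's converse bound and the strong converse for the WAK network with a finite-alphabet i.i.d.\ source.
\end{abstract}

\section{Introduction}

In the Wyner-Ahlswede-K\"orner (WAK) network, a decoder reproduces one source with the aid of a helper who compresses a second, correlated source. Its rate region \cite{Wyner,AK} is described by an auxiliary random variable subject to a Markov constraint, and this constraint is the main obstacle to a strong converse. Ahlswede, G\'acs and K\"orner \cite{AGK} overcame it with the blowing-up lemma. Oohama \cite{Oohama} obtained an explicit exponential bound, and reverse hypercontractivity has led to second-order bounds \cite{LHV,Liu}.

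The rate region of the Gray-Wyner (GW) network \cite{GW} has no Markov constraint. Gu and Effros \cite{GE} proved its strong converse by a change of measure, which Watanabe \cite{WatanabeGW} adapted to type classes. In \cite{Watanabe}, Watanabe carried this converse over to the WAK network by a reduction theorem that converts a WAK code into a GW code. Tyagi and Watanabe \cite{TW} later made the change of measure directly applicable to distributed problems, and Takeuchi and Watanabe \cite{TakW} used it to find the exact strong converse exponent of the WAK network. These later arguments bypass the reduction and produce no GW code. The proof in \cite{Watanabe} is the only earlier proof of the reduction theorem that we know of.

This paper gives a simpler proof of that theorem, in a slightly stronger form. We first fix notation for the two networks. The alphabets $\cX$ and $\cY$ are finite, logarithms are to base $2$, and information quantities are written as in \cite{CK}.

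\subsection{Gray-Wyner Network}

A GW code $\Phi_n$ of blocklength $n$ is a collection of maps
\begin{align*}
\varphi_i &: \cX^n\times\cY^n \to \cM_i, \qquad i=0,1,2,\\
\psi_1 &: \cM_0\times\cM_1\to\cX^n,\\
\psi_2 &: \cM_0\times\cM_2\to\cY^n
\end{align*}
with finite message sets. Decoder $\psi_i$ receives the outputs of $\varphi_0$ and $\varphi_i$. We write $\PGW(\Phi_n|P)$ for the probability, under $(X^n,Y^n)\sim P$, that $\psi_1$ fails to output $X^n$ or $\psi_2$ fails to output $Y^n$.

For an i.i.d.\ source $P_{XY}^n$, the rate region is the set $\RGW(P_{XY})$ of triples $(r_0,r_1,r_2)$ with
\begin{align*}
r_0\ge I(W\wedge X,Y),\quad r_1\ge H(X|W),\quad r_2\ge H(Y|W)
\end{align*}
for some channel $P_{W|XY}$ having at most $|\cX||\cY|+2$ outputs.

\subsection{Wyner-Ahlswede-K\"orner Network}

A WAK code $\tilde\Phi_n$ is a collection of maps
\begin{align*}
&\tilde\varphi_0:\cX^n\to\tM_0,\qquad \tilde\varphi_2:\cY^n\to\tM_2,\\
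&\tilde\psi:\tM_0\times\tM_2\to\cY^n
\end{align*}
with finite message sets, where $\tilde\varphi_0$ is the helper. We write $\PWAK(\tilde\Phi_n|P)$ for the probability, under $(X^n,Y^n)\sim P$, that $\tilde\psi(\tilde\varphi_0(X^n),\tilde\varphi_2(Y^n))$ differs from $Y^n$.

For an i.i.d.\ source, the rate region is the set $\RWAK(P_{XY})$ of pairs $(r_0,r_2)$ with
\begin{align*}
r_0\ge I(W\wedge X),\qquad r_2\ge H(Y|W)
\end{align*}
for some channel $P_{W|X}$ having at most $|\cX||\cY|+2$ outputs.

\subsection{Overview of Approach}

The identity
\begin{align}\label{eq:identity}
I(W\wedge X,Y)+H(X|W)=H(X)+I(W\wedge Y|X)
\end{align}
shows that the Markov constraint holds automatically on the face $r_0+r_1=H(X)$ of the GW region, a connection that \cite{Watanabe} credits to Nair. The reduction is the counterpart of this fact for codes. One must add a private message to the helper's message so that the two together determine $X^n$ and have almost no redundancy.

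The natural private message is the position of $X^n$ in its preimage under $\tilde\varphi_0$. This is wasteful when the preimages have very different sizes, so large preimages must first be split. This plan is due to \cite{Watanabe}. There, the preimages are sorted by size into $O(n)$ dyadic classes, the population of each class is bounded, and each preimage in the $i$th class is split into $2^i$ parts. Summing over the classes gives an intermediate balanced WAK code and costs $O(\log n)$ bits.

We instead cut all preimages into blocks of one common size. Each preimage then has at most one incomplete block, however large it is, so there is no need to classify the preimages. Cutting in this way is a standard device in combinatorics; it is used, for instance, to balance partitions in Schrijver's proof of the regularity lemma \cite{Schrijver}. Our contribution is the observation that it gives the whole reduction at once.

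Section~\ref{sec:main} states the reduction and its two consequences, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:discussions} comments on the remaining bit of overhead and on the direct converse.

\section{Main Result}\label{sec:main}

The reduction uses no property of type classes, so we state it for an arbitrary set of helper observations.

\begin{theorem}\label{thm:reduction}
Let $\tilde\Phi_n$ be a WAK code and let $\cA\subseteq\cX^n$ be nonempty. There is a GW code $\Phi_n$ with
\begin{align}
|\cM_0| &< 2|\tM_0|, \label{eq:size0}\\
|\cM_0||\cM_1| &< 2|\cA|, \label{eq:size01}\\
|\cM_2| &= |\tM_2| \label{eq:size2}
\end{align}
such that, for every distribution $P$ supported on $\cA\times\cY^n$,
\begin{align}\label{eq:error}
\PGW(\Phi_n|P)=\PWAK(\tilde\Phi_n|P).
\end{align}
\end{theorem}

Given a joint type $P_{\bar X\bar Y}$, denote its type class by $\TXY$, the type class of its first marginal by $\TX$, and the uniform distribution on $\TXY$ by $P_{\TXY}$. The choice $\cA=\TX$ and $P=P_{\TXY}$ gives \eqref{eq:size2}, \eqref{eq:error} and
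\begin{align*}
\log|\cM_0| &< \log|\tM_0|+1,\\
\log|\cM_0||\cM_1| &< \log|\TX|+1.
\end{align*}
This contains \cite[Theorem~1]{Watanabe}. That theorem assumes $|\TX|\ge|\tM_0|$, asserts only ``$\le$'' in \eqref{eq:error}, and has the overhead $\log n+\log\log|\cX|+2$ in place of $1$. The latter overhead is at least $2$ whenever it is defined, that is, for $|\cX|\ge2$.

We next record the two consequences drawn in \cite{Watanabe}. As there, for $\delta\ge0$ we write $\RWAK(\delta|P_{XY})$ for the set of pairs $(r_0,r_2)$ with
\begin{align*}
r_0\ge I(W\wedge X,Y),\quad r_2\ge H(Y|W),\quad \delta\ge I(W\wedge Y|X)
\end{align*}
for some $P_{W|XY}$ having at most $|\cX||\cY|+2$ outputs. At $\delta=0$ this set equals $\RWAK(P_{XY})$.

\begin{corollary}\label{cor:bound}
Let $\tilde\Phi_n$ be a WAK code, and put
\begin{gather*}
\delta_n:=\frac{(|\cX||\cY|+2)\log(n+1)}{n},\\
\tilde r_{0,n}:=\frac1n\log|\tM_0|+\delta_n,\qquad
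\tilde r_{2,n}:=\frac1n\log|\tM_2|.
\end{gather*}
If $\mathsf{t}_{X^nY^n}$ denotes the joint type of $(X^n,Y^n)\sim P_{XY}^n$, then
\begin{align*}
&\PWAK(\tilde\Phi_n|P_{XY}^n)\\
&\quad\ge\Big(1-\frac1n\Big)\Pr\Big((\tilde r_{0,n},\tilde r_{2,n})\notin\RWAK(\delta_n|\mathsf{t}_{X^nY^n})\Big).
\end{align*}
\end{corollary}

The quantities $\tilde r_{0,n}$, $\tilde r_{2,n}$ and $\delta_n$ are no larger than their counterparts in \cite[Corollary~2]{Watanabe}, and the type of $X^n$ is unrestricted. The event above therefore contains the event in that corollary, which follows as a result.

\begin{corollary}[Strong converse \cite{AGK}]\label{cor:strong}
Let $(r_0,r_2)\notin\RWAK(P_{XY})$, and let $\{\tilde\Phi_n\}_{n\ge1}$ be WAK codes whose message sets obey
\begin{align}\label{eq:rates}
\limsup_{n\to\infty}\frac1n\log|\tM_i^{(n)}|\le r_i,\qquad i=0,2.
\end{align}
Then $\PWAK(\tilde\Phi_n|P_{XY}^n)\to1$.
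\end{corollary}

Because Theorem~\ref{thm:reduction} puts no condition on $|\tM_0|$, the restriction $r_0<H(X)$ of \cite[Corollary~3]{Watanabe} is not needed.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:reduction}}

Put $K:=\lceil|\cA|/|\tM_0|\rceil$. Cut each set $\tilde\varphi_0^{-1}(m)\cap\cA$, $m\in\tM_0$, into nonempty ordered blocks of $K$ elements, allowing its last block to be shorter. Let $\cM_0$ be the set of all blocks and let $\cM_1:=\{1,\ldots,K\}$. Each $m$ leaves at most $K-1$ positions unfilled, so
\begin{align*}
|\cM_0|K\le|\cA|+|\tM_0|(K-1)<2|\cA|\le2|\tM_0|K.
\end{align*}
This gives both \eqref{eq:size0} and \eqref{eq:size01}.

On input $(\bm x,\bm y)$ with $\bm x\in\cA$, let $\varphi_0$ send the block containing $\bm x$ and let $\varphi_1$ send the position of $\bm x$ in that block; for $\bm x\notin\cA$ they are arbitrary. Let $\varphi_2$ send $\tilde\varphi_2(\bm y)\in\cM_2:=\tM_2$, so that \eqref{eq:size2} holds. For $\bm x\in\cA$, the block and the position determine $\bm x$, which $\psi_1$ outputs. The block alone determines $\tilde\varphi_0(\bm x)$, so $\psi_2$ can output $\tilde\psi(\tilde\varphi_0(\bm x),\tilde\varphi_2(\bm y))$. The two codes thus err on the same pairs in $\cA\times\cY^n$, which proves \eqref{eq:error}. \eop

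\subsection{Proof of Corollary \ref{cor:bound}}

We need a converse for the GW network on a type class. The following is a variant of \cite[Lemma~6]{WatanabeGW}, and we prove it to keep the paper self-contained. The method is the change of measure of \cite{GE}, in the form of conditioning on correct decoding used in \cite{TW,TakW}. Put
\begin{align*}
\gamma_n:=\frac{(|\cX||\cY|+1)\log(n+1)}{n},
\end{align*}
so that $\gamma_n+1/n\le\delta_n$.

\begin{lemma}\label{lem:GW}
If a GW code and a joint type $P_{\bar X\bar Y}$ satisfy $\PGW(\Phi_n|P_{\TXY})\le1-1/n$, then $\RGW(P_{\bar X\bar Y})$ contains
\begin{align*}
\Big(\frac1n\log|\cM_0|+\gamma_n,\ \frac1n\log|\cM_1|,\ \frac1n\log|\cM_2|\Big).
\end{align*}
\end{lemma}

\begin{IEEEproof}
Let $\cC$ be the set of correctly decoded pairs in $\TXY$. We have $|\cC|\ge|\TXY|/n$ by assumption, and $|\TXY|\ge(n+1)^{-|\cX||\cY|}2^{nH(\bar X,\bar Y)}$ by \cite[Lemma~2.3]{CK}. Hence
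\begin{align}\label{eq:C}
\log|\cC|\ge nH(\bar X,\bar Y)-n\gamma_n.
\end{align}
Draw $(\tilde X^n,\tilde Y^n)$ uniformly from $\cC$ and, independently, $J$ uniformly from $\{1,\ldots,n\}$. Every pair in $\cC$ has joint type $P_{\bar X\bar Y}$, so we may take $(\bar X,\bar Y)=(\tilde X_J,\tilde Y_J)$. Set
\begin{align*}
S:=\varphi_0(\tilde X^n,\tilde Y^n),\qquad
W:=(S,\tilde X^{J-1},\tilde Y^{J-1},J).
\end{align*}
Then
\begin{align}
nH(\bar X,\bar Y|W)&=H(\tilde X^n,\tilde Y^n|S)\ge\log\frac{|\cC|}{|\cM_0|},\label{eq:h0}\\
nH(\bar X|W)&\le H(\tilde X^n|S)\le\log|\cM_1|,\label{eq:h1}\\
nH(\bar Y|W)&\le H(\tilde Y^n|S)\le\log|\cM_2|.\label{eq:h2}
\end{align}
The first step in each line is the chain rule, combined in \eqref{eq:h1} and \eqref{eq:h2} with the fact that conditioning reduces entropy. The second step in \eqref{eq:h0} uses $H(S)\le\log|\cM_0|$. The second steps in \eqref{eq:h1} and \eqref{eq:h2} hold because decoding is correct on $\cC$ and $\psi_i$ has at most $|\cM_i|$ outputs for each value of $S$. By \eqref{eq:C} and \eqref{eq:h0},
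\begin{align*}
I(W\wedge\bar X,\bar Y)\le\frac1n\log|\cM_0|+\gamma_n.
\end{align*}

It remains to bound the alphabet of $W$. The support lemma \cite[Lemma~15.4]{CK} says that the expectations of $d$ continuous real functions of a random distribution on a finite set are also attained by a random distribution taking at most $d$ values. Apply it to $P_{\bar X\bar Y|W}(\cdot,\cdot|W)$, taking as functions $|\cX||\cY|-1$ of the point masses, the joint entropy, and the two marginal entropies. This preserves $P_{\bar X\bar Y}$ and the left-hand sides of \eqref{eq:h0}--\eqref{eq:h2}, and leaves $W$ with at most $|\cX||\cY|+2$ values.
\end{IEEEproof}

Now consider a joint type with $\PWAK(\tilde\Phi_n|P_{\TXY})\le1-1/n$. Apply Theorem~\ref{thm:reduction} with $\cA=\TX$, and let $W$ be the auxiliary variable that Lemma~\ref{lem:GW} provides for the resulting GW code. By \eqref{eq:size0} and \eqref{eq:size2},
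\begin{align*}
I(W\wedge\bar X,\bar Y)\le\tilde r_{0,n},\qquad H(\bar Y|W)\le\tilde r_{2,n}.
\end{align*}
By \eqref{eq:identity}, \eqref{eq:size01} and $|\TX|\le2^{nH(\bar X)}$,
\begin{align*}
I(W\wedge\bar Y|\bar X)&\le\frac1n\log|\cM_0||\cM_1|+\gamma_n-H(\bar X)\\
&\le\frac1n+\gamma_n\le\delta_n.
\end{align*}
So $(\tilde r_{0,n},\tilde r_{2,n})\in\RWAK(\delta_n|P_{\bar X\bar Y})$. Equivalently, the error probability exceeds $1-1/n$ on every joint type class for which this membership fails. An i.i.d.\ source conditioned on its joint type is uniform on the type class, so averaging over types finishes the proof. \eop

\subsection{Proof of Corollary \ref{cor:strong}}

Suppose that the error probability stays bounded away from $1$ along a subsequence. By Corollary~\ref{cor:bound}, the probability that
\begin{align*}
(\tilde r_{0,n},\tilde r_{2,n})\in\RWAK(\delta_n|\mathsf{t}_{X^nY^n})
\end{align*}
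stays bounded away from $0$ for large $n$ in this subsequence. Since $\mathsf{t}_{X^nY^n}\to P_{XY}$ in probability, for these $n$ we can choose joint types $Q_n\to P_{XY}$ with $(\tilde r_{0,n},\tilde r_{2,n})\in\RWAK(\delta_n|Q_n)$.

Each such membership is witnessed by a distribution of $(W,X,Y)$ on the fixed finite set $\{1,\ldots,|\cX||\cY|+2\}\times\cX\times\cY$. Along a further subsequence these distributions converge, and the limit has marginal $P_{XY}$. By continuity of entropy, \eqref{eq:rates} and $\delta_n\to0$, the limit satisfies
\begin{align*}
I(W\wedge X,Y)\le r_0,\quad H(Y|W)\le r_2,\quad I(W\wedge Y|X)=0.
\end{align*}
Hence $(r_0,r_2)\in\RWAK(P_{XY})$, a contradiction. \eop

\section{Discussions}\label{sec:discussions}

The factor $2$ cannot be lowered in both \eqref{eq:size0} and \eqref{eq:size01} by a reduction in which, on $\cA$, the first decoder never errs and the common message determines the helper's message. To see this, let $|\tM_0|=M$ and $|\cA|=N\ge M^2$, and let $M-1$ of the preimages in $\cA$ be singletons. Such a reduction must have
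\begin{align*}
|\cM_0|\ge M-1+\frac{N-M+1}{|\cM_1|}.
\end{align*}
If $|\cM_0|\le cM$ and $|\cM_0||\cM_1|\le cN$, multiplying by $c/|\cM_0|$ gives
\begin{align*}
c\ge\frac{M-1}{M}+\frac{N-M+1}{N}\ge2-\frac2M,
\end{align*}
and $M$ can be arbitrarily large. We make no optimality claim for reductions of other kinds.

If only the converse is wanted, no GW code has to be built, as \cite{TW,TakW} showed. On a type class their argument amounts to running the proof of Lemma~\ref{lem:GW} on the WAK code itself, with $S=\tilde\varphi_0(\tilde X^n)$. The middle term of \eqref{eq:h0} equals $\log|\cC|-H(S)$, and that of \eqref{eq:h1} is at most $nH(\bar X)-H(S)$. Subtracting and using \eqref{eq:C} gives $I(W\wedge\bar Y|\bar X)\le\gamma_n$. Theorem~\ref{thm:reduction} may be viewed as the fixed-length coding version of the chain rule $H(S)+H(\tilde X^n|S)=H(\tilde X^n)$ behind this calculation.

\end{document}
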